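# Conclusive Identification Below the Threshold: Superactivation by a Single Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conclusive identification task of Chattopadhyay et al., a noiseless assisting channel lets a receiver identify the inputs of a noisy classical channel without ever making a mistake. We ask how many inputs remain identifiable when the assisting channel is too small to identify them all. We work in the single-shot setting, without shared randomness or entanglement. With classical assistance, the number falls at worst roughly in proportion to the alphabet size. With quantum assistance it can collapse. For arbitrarily large $n$, we prove that there are $n$-input channels for which $q=O(\log\log n)$ qubits identify all inputs, while $q-1$ qubits identify only $(\log n)^{O(1)}$. For the Newman channel, which dimension $d$ activates completely, we show that dimension $k$ identifies a fraction $2^{-\Theta(d-k)}$ of the inputs whenever $2\le k\le d-C\log d$, with $C$ an absolute constant. Both results come from extending the Frankl–Rödl theorem on orthogonal sign vectors from rectangles to matrices of nearly full rank. The extension also shows that an exact protocol for the distributed Deutsch–Jozsa problem on $2^q$ bits, with $q-1$ qubits and no prior entanglement, needs $\Omega(2^q)$ classical bits, whatever the number of rounds.

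## 1. Introduction

A classical channel whose inputs are pairwise confusable has no zero-error capacity [2]. Chattopadhyay et al. [1] showed that it can still be useful for *conclusive identification*, where the receiver may abstain but may never name a wrong input. Their figure of merit is the index $\mathrm{ci}_\circ$, the number of identifiable inputs.

For a channel $N$ with support graph $\mathtt S_N$, they identify every input using either a classical channel of size $\chi(\mathtt S_N)$, the chromatic number, or a quantum channel of dimension $\xi(\mathtt S_N)$, the orthogonal rank. For the Newman graph these quantities are exponentially far apart.

These results concern assistance that is large enough to identify all inputs. The index is also defined for smaller assistance. Its behaviour there tells us whether the quantum advantage builds up gradually or appears only at the end.

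### Main Contributions

Our question is: *how many inputs can be identified when the assistance falls short?* All statements about the index concern one channel use, with no shared randomness or entanglement.

✓ *Superactivation by a Single Qubit*

If a large classical alphabet identifies all inputs, half of that alphabet identifies almost half of them or more. Quantum assistance behaves differently (Theorem 4):

> *For every fixed $\varepsilon\in(0,1)$ and arbitrarily large $n$, there is an $n$-input channel for which some dimension $d=\Theta(\log^5 n)$ identifies all inputs, while dimension $(1-\varepsilon)d$ identifies at most $(\log n)^{O_\varepsilon(1)}$.*

We can take $d$ to be a power of two. Replacing the last qubit then costs $\log_2 n-O(\log\log n)$ classical bits, almost the length of the input. The construction is probabilistic.

✓ *The Index of the Newman Channel*

For the explicit family of [1], we determine the trade-off up to a constant in the exponent (Theorem 2):

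> *For $2\le k\le d-C\log d$, dimension $k$ identifies a fraction $2^{-\Theta(d-k)}$ of the inputs of the Newman channel $N_d$. Identifying all of them takes $\Theta(d-k)$ additional classical bits.*

✓ *A Frankl–Rödl Theorem for Low-Rank Matrices*

The main tool is the following statement (Theorem 1), together with a robust version of it (Theorem 3):

> *Let $4\mid d$. If a matrix on $\{\pm1\}^d\times\{\pm1\}^d$, over any field, has rank $k$ and vanishes on all orthogonal pairs, then at most $d\,e^{-\Omega(d-k)}4^d$ of its nonzero entries have inner product divisible by $4$.*

The matrix $\langle x,y\rangle$ has rank $d$, so the location of the threshold is optimal.

♣ *Organization*

Section 2 fixes the model and reduces it to linear algebra. Section 3 proves the matrix theorem and applies it to Newman channels. Section 4 establishes superactivation by one qubit, and Section 5 discusses the results. The Appendix contains a counting argument and the extension to interactive protocols.

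♣ *Related Works*

Certifying an uncorrupted transmission through a second, noiseless channel was studied classically by Simonyi and Tóth [3]. It is a promise equality problem in the sense of [4]. The standard example is the distributed Deutsch–Jozsa problem [5], whose classical lower bound is the Frankl–Rödl theorem [6]. That theorem corresponds to rank one in Theorem 1. Combined with a net in $\mathbb C^k$, it bounds the density of a Newman subgraph of orthogonal rank $k$ by $2^{O(k)-\Omega(d)}$. This is informative only when $k/d$ is a sufficiently small constant.

For bounded-error communication, Arunachalam and Girish [7] showed that reducing entanglement by a logarithmic or polylogarithmic factor can increase communication exponentially. Wu, Yang and Yao [8] obtained trade-offs between bits and qubits for composed functions. Our setting is error-free, and the loss of a single qubit suffices. To our knowledge, the theorems above are new.

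Several ingredients have precedents. The passage from protocols to supports of matrices is due to de Wolf [9]. Lemma 1 extends a sparsity bound of the kind used in [10], and its proof resembles the bound on edge strengths in [11]. Lemma 2 is in the spirit of the step-by-step sampling argument of [12]. Section 4 uses random sampling of vertices as in [13], and adapts the fingerprint arguments of [14, 15] from colours to subspaces.

## 2. Overview

Following [1], a channel $N:X\to X$ is *symmetric not-fully-corrupted* (SNFC) if $P(x|x)>0$ for all $x$, and $P(y|x)>0$ exactly when $P(x|y)>0$. Its *support graph* joins distinct $x,y$ with $P(y|x)>0$. If this graph has diameter at most two and no isolated vertex, then both the zero-error capacity $c_\circ(N)$ and the unassisted index $\mathrm{ci}_\circ(N)$ vanish.

**Definition 1 (Assisted Identification).** In a protocol for $N\otimes\mathrm{id}^q_k\otimes\mathrm{id}^c_B$, Alice feeds her input $x$ to $N$. She also sends, without noise, one of $B$ symbols and a state on $\mathbb C^k$. Bob measures and then either announces an input or abstains. For every $x$, a wrong announcement must have probability zero.

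The input $x$ is *strongly identified* if Bob announces it with certainty whenever it arrives uncorrupted. It is *weakly identified* if he announces it with positive probability, on any output of $N$. The index $\mathrm{ci}_\circ$ is the largest number of inputs identified by one protocol.

Both readings occur in [1]. Our constructions achieve strong identification and our upper bounds apply to weak identification, so Theorems 2 and 4 hold under either reading.

**Proposition 1.** *If $\mathrm{ci}_\circ(N\otimes\mathrm{id}^c_B)=n$ and $1\le B'\le B$, then $\mathrm{ci}_\circ(N\otimes\mathrm{id}^c_{B'})\ge (B'-1)n/B$.*

*Proof.* Fix for each identified input a symbol with which it is identified. Keep the $B'-1$ most popular symbols. Merge the others into one symbol, on which Bob abstains. ∎

**Question 1.** *Does quantum assistance also degrade gradually?*

From now on $4\mid d$, $Q=\{\pm1\}^d$, and
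$$X_d=\Big\{x\in Q:\ x_1=1,\ \prod_i x_i=1\Big\}.$$
This set has $2^{d-2}$ elements, and all inner products between them are divisible by $4$. An *orthogonality channel* on $X\subseteq X_d$ is an SNFC channel whose support graph joins exactly the orthogonal pairs. The case $X=X_d$ is the *Newman channel* $N_d$.

Dimension $d$ strongly identifies all inputs of an orthogonality channel. Alice sends $x/\sqrt d$, and Bob tests the projector onto his output $y$ [1, 5].

**Definition 2 ($k$-System).** A *$k$-system in $X$* is a family of triples $(x_i,y_i,u_i)\in X\times X\times\mathbb C^k$ in which the $x_i$ are distinct, the $y_i$ are distinct, and
$$u_i\notin\operatorname{span}\{u_j:\ j\ne i,\ x_j\perp y_i\}\qquad\text{for every } i.$$

**Proposition 2.** *Let $N$ be an orthogonality channel on $X$. If every $k$-system in $X$ has size at most $h$, then $\mathrm{ci}_\circ(N\otimes\mathrm{id}^q_k\otimes\mathrm{id}^c_B)\le kBh$.*

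*Proof.* For each weakly identified $x$, fix an output $y(x)$ and a symbol with which $x$ is announced with positive probability. Let $E_x$ be the corresponding measurement operator. Choose $u_x$ in the support of Alice's corresponding state with $E_xu_x\ne0$.

Restrict to the inputs with the most popular symbol. If another such input $x'$ can produce $y(x)$, then $E_xu_{x'}=0$, since Bob never errs. In particular, inputs with the same $y(x)$ have linearly independent vectors, so there are at most $k$ of them. Keeping one input for each output gives a $k$-system. ∎

## 3. Results with Newman Channels

### 3.1. Setup and Preliminaries

Throughout, $M$ is a matrix of rank at most $k$ over an arbitrary field, with $k\ge1$. Its support $\operatorname{supp}M$ is its set of nonzero positions. The first lemma says that the support obeys the Cauchy–Schwarz inequality of a rectangle, up to a factor $k$.

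**Lemma 1.** *Let $(\mu_a,\nu_a)$ be finitely many pairs of distributions on the rows and columns of $M$. Put $\rho_{ab}=(\mu_a\times\nu_b)(\operatorname{supp}M)$. If $a,b$ are independent and identically distributed indices, then*
$$\big(\mathbb E\sqrt{\rho_{aa}}\big)^2\le k\,\mathbb E\rho_{ab}.$$
*In particular, a square matrix with nonzero diagonal satisfies $\Pr[M(a,b)\ne0]\ge1/k$.*

*Proof.* Put $\mu=\mathbb E\mu_a$, $\nu=\mathbb E\nu_a$ and $p=\mathbb E\rho_{ab}$. Delete the rows and columns of measure zero. Let $r(x)$ be the $\nu$-measure of the support of row $x$, and $c(y)$ the $\mu$-measure of the support of column $y$. For nonzero rows and columns, define
$$r^*(x)=\min_{y:M(x,y)\ne0}c(y),\qquad c^*(y)=\min_{x:M(x,y)\neq0}r(x).$$

Order the columns by increasing $c(y)$, and assign each nonzero row to its first nonzero column. Choosing one assigned row for each column used gives a triangular submatrix with nonzero diagonal. Hence at most $k$ columns are used. The rows assigned to $y$ have $r^*=c(y)$ and total measure at most $c(y)$. Therefore $\sum_x\mu(x)/r^*(x)\le k$, and likewise $\sum_y\nu(y)/c^*(y)\le k$.

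Set $\alpha=\sqrt{r/r^*}$ and $\beta=\sqrt{c/c^*}$, with value $0$ on zero rows and columns. Then $\alpha(x)\beta(y)\ge1$ on the support, so $\rho_{aa}\le\mathbb E_{\mu_a}\alpha\cdot\mathbb E_{\nu_a}\beta$. By Cauchy–Schwarz, $\mathbb E_\mu\alpha$ and $\mathbb E_\nu\beta$ are at most $\sqrt{pk}$. A second application gives
$$\big(\mathbb E\sqrt{\rho_{aa}}\big)^2\le\mathbb E_\mu\alpha\cdot\mathbb E_\nu\beta\le kp.$$
The last assertion is the case of point masses. ∎

Now let $M$ be indexed by $Q\times Q$. Sign vectors are multiplied coordinatewise, and $e_i$ is the sign vector whose only $-1$ is in position $i$.

**Definition 3 (Layers).** *Layer $g$* consists of the pairs with $\langle x,y\rangle=4g$, for an integer $g$. Let $p(g)$ be the fraction of this layer lying in $\operatorname{supp}M$, and let $\sigma(g)=\ln(1/p(g))$. Put
$$\delta(M)=4^{-d}\,\big|\{(x,y)\in\operatorname{supp}M:\ 4\mid\langle x,y\rangle\}\big|.$$

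Replacing $M(x,y)$ by $M(x,-y)$ exchanges $p(g)$ and $p(-g)$. We call this *reflection*.

**Definition 4 (Cells).** Fix $m$ disjoint pairs of coordinates, and call the other coordinates *free*. Let $H$ be the group generated by the products $e_ie_j$ over these pairs. Call $(x,y)$ *balanced* if $x$ and $y$ agree in exactly one coordinate of each pair. Its *cell* is $xH\times yH$.

For a uniformly random signed permutation $\gamma$ of the coordinates, put $M^\gamma(x,y)=M(\gamma x,\gamma y)$. Let $\rho^\gamma(x,y)$ be the fraction of nonzero entries of $M^\gamma$ in the cell.

The inner product is constant on a cell, so $\mathbb E\rho^\gamma(x,y)=p(g)$ for balanced $(x,y)$ in layer $g$. For $z\in Q$, we write $\gamma z$ for the map $v\mapsto\gamma(zv)$. Then $\rho^{\gamma z}(x,y)=\rho^\gamma(zx,zy)$. The next lemma shows that nearby cells have similar densities.

**Lemma 2.** *Suppose $p(g)>0$. There are numbers $\theta_m\ge0$, for $0\le m<d/2-2|g|$, with $\sum_m\theta_m\le\sigma(g)$ and the following property. Let $(x,y)$ and $(x',y')$ lie in layer $g$ and be balanced on the same $m$ pairs. Suppose they coincide outside $b$ free coordinates, and $x,x'$ differ in an even number of places. Then*
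$$\mathbb E\Big(\sqrt{\rho^\gamma(x,y)}-\sqrt{\rho^\gamma(x',y')}\Big)^2\le25\,b^2\theta_m\,p(g).$$

*Proof.* Write $p=p(g)$ and $\Psi(u)=u\ln u$. Signed permutations act transitively on the configurations consisting of $m$ coordinate pairs and a balanced $(x,y)$ in layer $g$. Hence
$$D_m=\big(\mathbb E\Psi(\rho^\gamma(x,y))-\Psi(p)\big)/p$$
depends only on $m$. We have $D_0=\sigma(g)$, and $D_m\ge0$ by convexity. Put $\theta_m=D_m-D_{m+1}$.

A *move* selects one agreeing and one disagreeing free coordinate, and flips both in $x$ or both in $y$. Adding the selected pair to the $m$ pairs merges four cells into one. We can average their densities by first averaging along the move and then in the other direction. The second averaging cannot increase $\mathbb E\Psi$. For the first, Pinsker's inequality on two points gives
$$\frac{\Psi(u)+\Psi(v)}2-\Psi\Big(\frac{u+v}2\Big)\ge\frac{(u-v)^2}{4(u+v)}\ge\frac{(\sqrt u-\sqrt v)^2}4.$$
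Thus $\theta_m\ge0$, and one move changes $\sqrt{\rho^\gamma}$ by at most $2\sqrt{\theta_mp}$ in $L^2$.

At most $b/2$ moves on $y$ make $xy$ equal to $x'y'$. It remains to multiply both vectors by $xx'$, which is a product of at most $b/2$ terms $e_ie_j$. If $i,j$ have opposite types, this takes two moves. Otherwise write $e_ie_j=(e_ie_l)(e_je_l)$ with $l$ free and of the other type, and use four moves. There are at most $5b/2$ moves in total, and the triangle inequality finishes the proof. ∎

### 3.2. A Frankl–Rödl Theorem for Low-Rank Matrices

We first show that support in one layer forces support in layers closer to zero.

**Lemma 3.** *Let $1\le g\le d/8$ and $\sigma(g)\le d/400$. Put $\lambda=16g^2/d$. There is a random variable $G\in\{0,\dots,g\}$ with $\Pr[G\ge i]\le\lambda^i/i!$ for all $i$, such that*
$$p(g)\,e^{-400g\sigma(g)/d}\le k\,\mathbb E\,p(G).$$

*Proof.* Choose $m<d/4$ with $\theta_m\le4\sigma(g)/d$, and a balanced $(x,y)$ in layer $g$. The set $I$ of free agreeing coordinates has size at least $d/4$. Define
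$$\varphi(\gamma)=\sqrt{\rho^\gamma(x,y)},\qquad (T\varphi)(\gamma)=\mathbb E_{i\in I}\,\varphi(\gamma e_i).$$
The operator $T$ is self-adjoint, and $\|\varphi\|^2=p(g)$. Lemma 2 with $b=2$ gives
$$\langle\varphi,T^2\varphi\rangle\ge(1-50\theta_m)\,p(g)\ge e^{-400\sigma(g)/d}p(g).$$
Jensen's inequality for the spectral measure of $T^2$ now yields
$$\|T^g\varphi\|^2\ge e^{-400g\sigma(g)/d}p(g).$$

Let $z,z'$ be independent, each a product of $g$ independent uniform $e_i$ with $i\in I$. Apply Lemma 1 to $M^\gamma$ and the uniform distributions on $zxH$ and $zyH$. This gives
$$(T^g\varphi)(\gamma)^2\le k\,\mathbb E_{z,z'}\,\rho^\gamma(zx,z'y).$$

Perform the $2g$ flips making up $zz'$ in order, and let $G$ count those that turn a $-1$ back into $1$. Then $zz'$ has $2g-2G$ negative entries, so $(zx,z'y)$ lies in layer $G$. Given the past, each flip is counted with probability at most $8g/d$. Thus $\Pr[G\ge i]\le\binom{2g}{i}(8g/d)^i\le\lambda^i/i!$. Averaging over $\gamma$ proves the lemma. ∎

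The last step, from layer $1$ to layer $0$, is where the threshold $d$ appears.

**Lemma 4.** *If $p(0)=0$ and $p(1)>0$, then $k\ge d-6-5000\,\sigma(1)$.*

*Proof.* We find a zero submatrix whose full rows and full columns each span almost $d/2$ dimensions.

Write $\sigma=\sigma(1)$, $L=d/2-2$ and $r=\lfloor800\sigma\rfloor+1$. The claim is trivial if $r>L$, so assume $r\le L$. Let
$$s=(+,-,\ \dots,\ +,-,\ +,+,+,+).$$
Use the pairs $P_j=\{2j-1,2j\}$ for $j\le L$. Put $f_j=e_{2j-1}e_{2j}$ and $H_m=\langle f_1,\dots,f_m\rangle$. Let $\Pr_*$ be the law of $\gamma$ conditioned on $M^\gamma(\mathbf 1,s)\ne0$. Its relative entropy with respect to the uniform law is $\sigma$.

*Step 1: Transferring events.* Call an event $\mathcal B$ *$m$-invariant* if it is unchanged when $\gamma$ is composed on the right with $f_j$ or with the transposition of $P_j$, for any $j\le m$. These maps generate a group acting transitively on $H_m\times sH_m$. Hence
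$$\Pr\nolimits_*[\mathcal B]=\mathbb E[1_{\mathcal B}\,\rho^\gamma(\mathbf 1,s)]/p(1).$$
If $z$ flips two free coordinates, the same formula and a change of variables give
$$\Pr\nolimits_*[\gamma z\in\mathcal B]=\mathbb E[1_{\mathcal B}\,\rho^\gamma(z,zs)]/p(1).$$
Using $u\le2v+2(\sqrt u-\sqrt v)^2$ and Lemma 2, we obtain, for $m<L$,
$$\Pr\nolimits_*[\gamma z\in\mathcal B]\le2\Pr\nolimits_*[\mathcal B]+200\,\theta_m.\tag{1}$$

*Step 2: Finding useful columns.* Call $\gamma$ *$j$-open* if $M^\gamma(\mathbf 1,s')\ne0$ for some $s'\in Q$ that has coordinate sum $4$, has opposite signs on each of $P_1,\dots,P_{j-1}$, and equals $(+,+)$ on $P_j$. We claim that
$$\sum_{j=1}^{L-1}\Pr\nolimits_*[\gamma\text{ is not }j\text{-open}]\le5\sigma.\tag{2}$$

Let $\pi$ be the permutation underlying $\gamma$, so that $(\gamma v)_{\pi(i)}=(\gamma\mathbf 1)_{\pi(i)}v_i$. Work under $\Pr_*$, and condition on $\gamma\mathbf 1$ and $\pi(1),\dots,\pi(2j-2)$. Let $U$ be uniform on ordered pairs of distinct unused values. Let $\kappa_j$ be the expected relative entropy of the conditional law of $(\pi(2j-1),\pi(2j))$ with respect to $U$. The chain rule gives $\sum_j\kappa_j\le\sigma$.

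Under this conditioning, $\gamma$ fails to be $j$-open exactly when $(\pi(2j-1),\pi(2j))$ lies in a certain set $F$. The pair $(\pi(2j-1),\pi(2j+1))$ never lies in $F$, because the column $\gamma s$ is a witness for it. The relative entropy of this second pair with respect to $U$ is therefore at least $-\ln(1-U(F))\ge U(F)$. By the chain rule and data processing, $\mathbb E_*U(F)\le\kappa_j+\kappa_{j+1}$.

For any law $W$, the variational formula for relative entropy gives
$$W(F)\le D(W\|U)+\ln\mathbb E_Ue^{1_F}\le D(W\|U)+2U(F).$$
So the $j$th term of (2) is at most $3\kappa_j+2\kappa_{j+1}$, which proves the claim.

*Step 3: Growing the row span.* Let $R_j(\gamma)$ be the rank of the rows of $M^\gamma$ indexed by $H_j$. Let $\mathcal B_j$ be the event that no $\gamma u$ with $u\in H_{j-1}$ is $j$-open. This event is $(j-1)$-invariant and implies that $\gamma$ is not $j$-open.

Suppose $\gamma f_j\notin\mathcal B_j$. Then $M^\gamma(f_ju,f_jus')\ne0$ for some $u\in H_{j-1}$ and some $s'$ as in Step 2. Every $v\in H_{j-1}$ satisfies $\langle v,f_jus'\rangle=4-4=0$. So the column $f_jus'$ vanishes on $H_{j-1}$ but not on $H_j$, and $R_j>R_{j-1}$.

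By (1) and (2), the expected number of $j\le L-1$ with $R_j=R_{j-1}$ is at most $10\sigma+200\sigma$. Markov's inequality gives
$$\Pr\nolimits_*[R_m<m-1680\sigma]\le\tfrac18\qquad(m<L).\tag{3}$$
Apply the same argument to the transpose of $M$, with $\gamma s$ in place of $\gamma$. It shows that (3) also holds for the rank of the columns of $M^\gamma$ indexed by $sH_m$.

*Step 4: The zero submatrix.* Choose $m\in\{L-r,\dots,L-1\}$ with $\theta_m\le1/800$, and put $z=e_{d-1}e_d$. The event in (3) is $m$-invariant. By (1), the rows $zH_m$ have rank below $m-1680\sigma$ with probability at most $1/2$. Hence, for some $\gamma$, both the rows $zH_m$ and the columns $sH_m$ have rank at least $m-1680\sigma$.

The rectangle $zH_m\times sH_m$ lies in layer $0$, so $M^\gamma$ vanishes on it. Factor $M^\gamma$ through a $k$-dimensional space. The vectors of these rows and of these columns span mutually annihilating subspaces. Therefore
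$$k\ge2m-3360\sigma\ge d-6-5000\sigma.\qquad∎$$

**Theorem 1.** *Let $4\mid d$. If a matrix $M$ on $Q\times Q$, over any field, has rank at most $k$ and vanishes on all orthogonal pairs, then*
$$\delta(M)\le d\,\exp\big(-10^{-6}(d-k)\big).$$

*Proof.* Assume $\delta(M)>0$ and $k\le d$. Put $t=\max\{\ln(1/\delta(M)),\ln d\}$. It suffices to prove $d-k\le10^6t$. We may therefore assume $t\le10^{-6}d$, which forces $d\ge10^6$.

By Hoeffding's inequality, the pairs with $|\langle x,y\rangle|>4\sqrt{td}$ have density at most $2e^{-8t}\le e^{-t}/2$. So some $g_0$ with $|g_0|\le\sqrt{td}$ has $p(g_0)\ge e^{-2t}$. Since $p(0)=0$, reflection lets us take $g_0\ge1$.

Let $g\in\{1,\dots,g_0\}$ maximize $p(g)e^{-g}$. In Lemma 3 at $g_0$, we have $\mathbb Ee^G\le e^{e\lambda}\le e^{44t}$. The lemma gives
$$e^{-3t}\le d\,p(g)e^{-g}e^{44t},\qquad\text{so}\qquad g+\sigma(g)\le48t.$$

Now apply Lemma 3 at $g$, with $\lambda=16g^2/d$. Here $400\sigma(g)/d\le1/4$ and $e\lambda\le g/4$. Also $p(i)\le p(g)e^{i-g}$ for $1\le i\le g$. Consequently
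$$
\begin{aligned}
p(g)e^{-g/4}&\le d\lambda\,p(1)+d\,p(g)e^{-g}\sum_{i\ge2}\frac{(e\lambda)^i}{i!}\\
&\le16g^2p(1)+p(g)e^{-g/4}\cdot\frac{1000\,g^4e^{-g/2}}d.
\end{aligned}
$$
Since $g^4e^{-g/2}\le76$, the last fraction is below $1/2$. Using $g^2\le e^{3g/4}$, we get $p(1)\ge p(g)e^{-g}/32\ge e^{-49t}$. Lemma 4 now gives $d-k\le6+245000\,t\le10^6t$. ∎

### 3.3. The Index Below the Threshold

**Theorem 2.** *Let $4\mid d$, $1\le k\le d$, $n=2^{d-2}$ and $c=5\cdot10^{-7}$. The Newman channel satisfies:*

*(i) $\mathrm{ci}_\circ(N_d\otimes\mathrm{id}^q_k\otimes\mathrm{id}^c_B)\le12\,d^2B\,e^{-c(d-k)}\,n$ for every $B\ge1$;*

*(ii) $\mathrm{ci}_\circ(N_d\otimes\mathrm{id}^q_k\otimes\mathrm{id}^c_B)=n$ for $B=2^{d-k}$;*

*(iii) $\mathrm{ci}_\circ(N_d\otimes\mathrm{id}^q_k)\ge2^{-(d-k+1)}n$ for $k\ge2$.*

*In particular, there is an absolute constant $C$ such that $\mathrm{ci}_\circ(N_d\otimes\mathrm{id}^q_k)=2^{-\Theta(d-k)}n$ for $2\le k\le d-C\log d$.*

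*Proof.* (i) By Proposition 2, it suffices to show that every $k$-system has size $h\le12\,d\,e^{-c(d-k)}n$. This is clear if $h<2k$, so assume $h\ge2k$.

Choose linear functionals $w_i$ that vanish on the span in Definition 2 and satisfy $w_i(u_i)\ne0$. By Lemma 1, the matrix $(w_j(u_i))$ has at least $h^2/k-h\ge h^2/(2k)$ nonzero off-diagonal entries. A random partition of the indices into $R$ and $S$ puts a quarter of them in $R\times S$ on average. Fix a partition that does at least this well.

Set $M(x_i,y_j)=w_j(u_i)$ for $i\in R$ and $j\in S$, and set all other entries to zero. This matrix has rank at most $k$ and vanishes on orthogonal pairs. Theorem 1 gives $h^2/(8k)\le4^dd\,e^{-2c(d-k)}$, which implies the required bound.

(ii) Alice sends $x_2,\dots,x_{d-k+1}$ classically. The inputs with a given classical message lie in a $k$-dimensional subspace, within which she sends $x/\sqrt d$. Bob abstains if his output $y$ disagrees with the message. Otherwise he tests the projector onto $y$.

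(iii) Apply (ii) with dimension $k-1$, and keep the largest class of inputs. Encode all other inputs in the remaining basis vector, on which Bob abstains. ∎

Interaction does not avoid this cost. In the distributed Deutsch–Jozsa problem, Alice and Bob receive $x,y\in Q$, promised to be equal or orthogonal, and must decide which.

**Corollary 1.** *Consider an exact protocol for this problem with any number of rounds. Suppose it starts from a pure state of Schmidt rank $r$ and exchanges at most $q$ qubits and $b$ classical bits. Then $b\ge c(d-2^qr)-O(\log d)$.*

The proof is in Appendix A2. When $d$ is a power of two, $\log_2d$ qubits alone solve the problem [5]. With one qubit fewer and no entanglement, $\Omega(d)$ classical bits are necessary.

## 4. Superactivation by a Single Qubit

Theorem 2 answers Question 1 in the negative. However, the Newman channel still has $\Omega(\sqrt n)$ identifiable inputs at dimension $d/2$.

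**Question 2.** *Can the loss of one qubit reduce the index from $n$ to a polylogarithm of $n$?*

We show that a small random subset of $X_d$ has this property. A protocol can be tailored to the subset, so Theorem 1 does not apply directly. We will extend such a protocol approximately to a large part of $X_d$. This calls for a version of Theorem 1 that tolerates a few violations.

### 4.1. A Robust Version of Theorem 1

Fix $\varepsilon\in(0,1)$. In this section, $k=\lfloor(1-\varepsilon)d\rfloor$, $\tau=d^{1/5}$, and $d$ is sufficiently large. Implicit constants may depend on $\varepsilon$.

**Lemma 5.** *Fix an integer $g$ and a Hadamard matrix of order $K\ge16/\varepsilon$. For large $d$, if $\sigma(g)\le\sqrt d$, then*
$$p(g\pm K/4)\ge\frac{\varepsilon}{4d}\,p(g).$$

*Proof.* By reflection, it suffices to treat the minus sign. Choose $m<\varepsilon d/16$ with $\theta_m\le16\sigma(g)/(\varepsilon d)=o(1)$. Among the free coordinates, choose $\lfloor(1-\varepsilon/4)d/K\rfloor$ disjoint blocks of size $K$. Let $h_1,\dots,h_K$ be the rows of the Hadamard matrix.

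Take a balanced $(x,y)$ with $x=h_1$ and $y=h_2$ on every block. At least $\varepsilon d/8$ free coordinates remain, and we use them to arrange $\langle x,y\rangle=4g-K$.

An index $a$ consists of a block and a number $i\in\{3,\dots,K\}$. Obtain $(x_a,y_a)$ from $(x,y)$ by replacing both vectors by $h_i$ on that block. There are $L\ge(1-\varepsilon/2)d$ indices. The pair $(x_a,y_b)$ lies in layer $g$ if $a=b$, and in layer $g-K/4$ otherwise.

Distinct Hadamard rows differ in $K/2$ places, an even number. So Lemma 2 applies to $(x_a,y_a)$ and $(x_b,y_b)$, with $2K$ coordinates, and gives
$$\mathbb E\sqrt{\rho^\gamma(x_a,y_a)\,\rho^\gamma(x_b,y_b)}\ge(1-50K^2\theta_m)\,p(g).$$
Apply Lemma 1 with uniform indices and average over $\gamma$:
$$(1-o(1))\,p(g)\le\frac kL\,p(g)+k\,p(g-K/4).$$
The claim follows because $k/L\le1-\varepsilon/2$. ∎

Let $\delta_0(M)$ be the number of orthogonal pairs in $\operatorname{supp}M$, divided by $4^d$.

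**Theorem 3.** *There is $A=A(\varepsilon)>0$ such that, for all sufficiently large $d$ divisible by $4$, every matrix on $Q\times Q$ of rank at most $(1-\varepsilon)d$ satisfies*
$$\delta(M)\le d^A\,\delta_0(M)+e^{-\tau}.$$

*Proof.* Assume $\delta=\delta(M)\ge e^{-\tau}$. Layer $0$ has density at least $1/(d+1)$, so it suffices to prove $p(0)\ge\delta/d^{O(1)}$.

Hoeffding's inequality gives $g_0$ with $|g_0|\le\sqrt{\tau d}$ and $p(g_0)\ge\delta/2$. We are done if $g_0=0$, so by reflection take $g_0\ge1$. In Lemma 3 at $g_0$, the exponential factor is $1-o(1)$. Moreover $\lambda\le16\tau$, so $\Pr[G>100\tau]\le e^{-80\tau}$. If $g$ maximizes $p$ on $[0,100\tau]$, it follows that $p(g)\ge\delta/(4d)$.

If $g\ge2$, apply Lemma 3 at $g$. Now $k\Pr[G\ge2]=O(\tau^4/d)=o(1)$. By the maximality of $p(g)$, the terms with $G\ge2$ contribute $o(p(g))$. In every case, therefore,
$$\max\{p(0),p(1)\}\ge\delta/(8d^2).$$

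It remains to pass from layer $1$ to layer $0$. Hadamard matrices exist in every order $2^a$, and in every order $q+1$ with $q\equiv3\pmod4$ a prime power [16]. Take $K_1=2^a$ and $K_2=3^a+1$, with $a$ odd and $2^a\ge16/\varepsilon$. Then $K_2/4$ is odd, so $K_1/4$ and $K_2/4$ are coprime.

A fixed finite sequence of steps $\pm K_1/4$ and $\pm K_2/4$ thus leads from $1$ to $0$. By Lemma 5, each step loses a factor $O(d)$. The lemma stays applicable because $\sigma\le\tau+O(\log d)$ throughout. ∎

### 4.2. Containers for Quantum Protocols

**Lemma 6.** *There is a family $\mathcal Z$ of at most $\exp(d^{O(1)})$ subsets of $X_d$, each of density at most $e^{-\tau/20}$, with the following property. For every $k$-system in $X_d$, there is $Z\in\mathcal Z$ such that $x_i\in Z$ or $y_i\in Z$ for all but $d^{O(1)}$ indices $i$.*

*Proof.* Given a $k$-system, we update two weight functions $\alpha,\beta$ on $X_d$ for $\ell=\lfloor\tau/4\rfloor$ rounds. Both start at $1$, and each round multiplies each weight by $2$ or $1/2$. In a given round, let $\mu,\nu$ be the distributions proportional to $\alpha,\beta$.

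Their densities with respect to the uniform law on $Q$ are at most $4\cdot4^\ell$. Apply Theorem 3 to the restriction of a matrix to each product of superlevel sets of these densities, and integrate over the two levels. For every $M$ on $X_d\times X_d$ of rank at most $k$, we obtain
$$(\mu\times\nu)(\operatorname{supp}M)\le d^A(\mu\times\nu)\{(x,y)\in\operatorname{supp}M:x\perp y\}+16(2/e)^\tau.\tag{4}$$

*Step 1: The fingerprint.* Put $\zeta=d^{-A-2}$. For a set $J$ of indices, define
$$V_y=\operatorname{span}\{u_j:\ j\in J,\ x_j\perp y\}\qquad(y\in X_d).$$
Call $u\in\mathbb C^k$ *quiet at $x$* if $\nu\{y:y\perp x,\ u\notin V_y\}\le\zeta$.

Start the round with $J=\emptyset$. While some $u_i$ is not quiet at $x_i$, add $i$ to $J$. Each addition raises $\mathbb E_\nu\dim V_y$ by more than $\zeta$, so the process ends with $|J|\le k/\zeta$.

Call $(x,y)\in X_d\times X_d$ *admissible* if some vector $u(x,y)\notin V_y$ is quiet at $x$. By Definition 2, $(x_i,y_i)$ is admissible for every $i\notin J$.

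*Step 2: A small cover.* We claim that there are sets $R,S$ with $\mu(R)+\nu(S)\le1/8$ such that every admissible pair has $x\in R$ or $y\in S$.

Suppose not. The max-flow min-cut theorem then gives a measure $\omega$ on admissible pairs, of mass greater than $1/8$, whose marginals satisfy $\omega_1\le\mu$ and $\omega_2\le\nu$. For each $y$, choose a functional $w_y$ that vanishes on $V_y$ but on none of the finitely many vectors $u(x,y)$.

The matrix with entries $w_{y'}(u(x,y))$, indexed by admissible pairs $(x,y)$ and $(x',y')$, has rank at most $k$ and nonzero diagonal. By Lemma 1, its support has $(\omega\times\omega)$-measure greater than $1/(64k)$.

For each $x$ with $\omega_1(x)>0$, draw $y$ from $\omega(\cdot\mid x)$ and put $u(x)=u(x,y)$. For the other $x$, put $u(x)=0$. By averaging, some outcome gives a matrix $M(x,y')=w_{y'}(u(x))$ with
$$(\mu\times\nu)(\operatorname{supp}M)\ge(\omega_1\times\omega_2)(\operatorname{supp}M)>\frac1{64k}.$$
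Each $u(x)$ is quiet at $x$, so the orthogonal pairs in $\operatorname{supp}M$ have measure at most $\zeta$. The right side of (4) is then $O(d^{-2})$. This contradiction proves the claim.

*Step 3: The update.* Choose the cover by a fixed rule depending only on $\alpha$, $\beta$ and the set of admissible pairs. Double $\alpha$ on $R$ and halve it elsewhere. Do the same for $\beta$ with $S$. The mean of each function is multiplied by at most $\frac12+\frac32\cdot\frac18<\frac34$. For $i\notin J$, the product $\alpha(x_i)\beta(y_i)$ does not decrease.

After $\ell$ rounds, put $Z=\{\alpha\ge1\}\cup\{\beta\ge1\}$. Its density is at most $2(3/4)^\ell\le e^{-\tau/20}$. Apart from at most $\ell k/\zeta$ indices, every $i$ has $\alpha(x_i)\beta(y_i)\ge1$, and hence $x_i\in Z$ or $y_i\in Z$.

For given $\alpha,\beta$, only $\exp(d^{O(1)})$ sets of admissible pairs are possible (Appendix A1). There are fewer than $d$ rounds, so the number of possible sets $Z$ is also $\exp(d^{O(1)})$. ∎

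### 4.3. The Collapse of the Index

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. For every sufficiently large $d$ divisible by $4$, there is an SNFC channel $N$ with $n=\lfloor\exp(d^{1/5}/20)\rfloor$ inputs such that:*

*(i) $c_\circ(N)=0$ and $\mathrm{ci}_\circ(N)=0$;*

*(ii) $\mathrm{ci}_\circ(N\otimes\mathrm{id}^q_d)=n$;*

*(iii) $\mathrm{ci}_\circ(N\otimes\mathrm{id}^q_k\otimes\mathrm{id}^c_B)\le B(\log n)^{C_\varepsilon}$ for all $k\le(1-\varepsilon)d$ and $B\ge1$.*

*Proof.* Draw $n$ independent uniform points of $X_d$. They are distinct with probability $1-o(1)$. Let $N$ be any orthogonality channel on the resulting set $X$.

(i) Two points $x,y\in X_d$ agree on an even number $a$ of coordinates. A uniform $z\in Q$ is orthogonal to both with probability
$$2^{-d}\binom a{a/2}\binom{d-a}{(d-a)/2}\ge(d+1)^{-2}.$$
For every such $z$, one of $\pm z$ lies in $X_d$, so the same lower bound holds for uniform $z\in X_d$. The probability that some two sample points have no common neighbour in $X$ is therefore at most $n^2(1-(d+1)^{-2})^{n-2}=o(1)$. Outside this event, the support graph has diameter at most two and no isolated vertex.

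(ii) This holds for every orthogonality channel.

(iii) It suffices to treat $k=\lfloor(1-\varepsilon)d\rfloor$. Each $Z\in\mathcal Z$ has density at most $1/n$. It thus contains $h$ or more sample points with probability at most $\binom nhn^{-h}\le1/h!$. For a suitable $h=d^{O(1)}$, a union bound shows that, with probability $1-o(1)$, we have $|Z\cap X|<h$ for all $Z\in\mathcal Z$.

In a $k$-system in $X$, the $x_i$ are distinct and so are the $y_i$. Lemma 6 therefore bounds its size by $2h+d^{O(1)}$. Proposition 2 and $d=\Theta(\log^5n)$ complete the proof. ∎

Taking $\varepsilon=1/2$ and $d=2^q$ answers Question 2 affirmatively.

**Remark 1.** For strong identification, the collapse is optimal up to the exponent of $\log n$. Suppose an even dimension $d$, with $4\le d\le n$, strongly identifies all inputs of an SNFC channel. Adjacent inputs then have orthogonal states, and a net in $\mathbb C^d$ colours the support graph with $2^{O(d)}$ colours. Dimension $d/2$ can identify a largest colour class. It can also identify any $d/2-1$ inputs. Its index is therefore at least $\max\{n2^{-O(d)},\,d/2-1\}=\Omega(\log n)$.

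## 5. Discussion

*Summary of Results*

For one channel use without shared randomness or entanglement, we have shown the following.

✓ Below the size needed for full identification, the classically assisted index falls at worst roughly in proportion to the alphabet size.

✓ For the Newman channel, each missing quantum dimension costs $\Theta(1)$ classical bits, once at least $C\log d$ dimensions are missing.

✓ For suitable channels, one qubit raises the index from $(\log n)^{O(1)}$ to $n$.

*Role of Exactness*

The upper bounds use only the dimension of the message and the requirement that wrong announcements have probability exactly zero. They do not depend on the transition probabilities of $N$, or on how rarely Bob gives a conclusive answer. They make no claim about protocols that are allowed a positive probability of error.

*Open Problems*

1. **A single dimension.** Can the index fall from $n$ to $n^{o(1)}$ between dimensions $d$ and $d-1$? Theorem 2(iii) rules this out for the Newman channel.
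2. **Explicit channels.** Can the random set in Theorem 4 be replaced by an explicit one?
3. **The exchange rate.** We have not optimized constants. What is the true exponential rate in Theorem 2, as a function of $k/d$?

*Concluding Remarks*

A classical assisting channel can be divided into parts, each serving its share of the inputs. For the channels of Theorem 4, no comparable division of the quantum assistance exists. Any fixed fraction less than one of the dimension serves only polylogarithmically many inputs.

## Appendix

### A1. Counting the sets of admissible pairs

We use the following theorem of Rónyai, Babai and Ganapathy [17]. A list of $h$ polynomials of degree at most $D$ in $v$ variables, over any field, has at most $\binom{hD+v}{v}\le(hD+1)^v$ zero-patterns.

Fix $\nu$, the size $r=|J|\le k/\zeta$, and the points $x_j$ for $j\in J$. There are $\exp(d^{O(1)})$ choices of $r$ and of these points. Regard the $kr$ coordinates of the vectors $u_j$ as variables.

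Admissibility is determined by the family of sets $\{y:u\in V_y\}$, as $u$ ranges over $\mathbb C^k$. These are exactly the sets $\{y:W\subseteq V_y\}$, where $W$ is an intersection of at most $k$ of the spaces $V_y$, the empty intersection being $\mathbb C^k$. Indeed, given $u$, intersect all the spaces containing it; at most $k$ of them are needed. Conversely, given $W$, take a generic $u\in W$.

It therefore suffices to know the dimensions of all intersections of at most $k+1$ spaces $V_y$. Let $A_y$ be the $k\times r$ matrix whose $j$th column is $u_j$ if $x_j\perp y$, and zero otherwise. Then
$$\dim\bigcap_{a=1}^lV_{y_a}=\dim\{(u,c_1,\dots,c_l):u=A_{y_a}c_a\text{ for all }a\}-\sum_{a=1}^l\dim\ker A_{y_a}.$$

All these dimensions are determined by the ranks of $\exp(d^{O(1)})$ matrices of size $d^{O(1)}$, whose entries have degree at most one in the variables. The ranks are in turn determined by the zero-pattern of $\exp(d^{O(1)})$ minors of degree $d^{O(1)}$. Since $kr=d^{O(1)}$, the quoted theorem leaves $\exp(d^{O(1)})$ possibilities. ∎

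### A2. Proof of Corollary 1

Put $k=2^qr$, and assume $k\le d$, since otherwise there is nothing to prove. We use the standard decomposition of quantum protocols due to Yao and Kremer, as in [9].

Purify all private operations and fix one of the at most $2^b$ classical transcripts. The initial state is a sum of $r$ product terms. Local operations conditioned on the transcript preserve the number of terms, and each transmitted qubit at most doubles it. The unnormalized state for this transcript and the answer "equal" thus has the form
$$\sum_{i=1}^kA_i(x)\otimes B_i(y).$$

Apply a generic linear functional to each tensor factor. This gives a matrix $M$ of rank at most $k$ that is nonzero exactly where the state is nonzero. By exactness, $M$ vanishes on orthogonal pairs.

For some transcript, $M(x,x)\ne0$ for at least $2^{-b}|X_d|$ points $x\in X_d$. Lemma 1, applied to these points, gives $\delta(M)\ge4^{-b}/(16k)$. Comparing with Theorem 1 yields $b\ge c(d-k)-O(\log d)$. ∎

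## References

[1] A. Chattopadhyay, Ambuj, R. Das, S. Patra, C. Roychowdhury, M. Banik and A. Mukherjee, *Conclusive identification via noisy classical channel: superactivation and quantum advantage*, arXiv:2604.00089.

[2] C. E. Shannon, *The zero error capacity of a noisy channel*, IRE Trans. Inf. Theory 2 (1956).

[3] G. Simonyi and Á. Tóth, *A generalization of Witsenhausen's zero-error rate for directed graphs*, arXiv:1406.0767.

[4] J. Briët, H. Buhrman, D. Leung, T. Piovesan and F. Speelman, *Round elimination in exact communication complexity*, arXiv:1812.09290.

[5] H. Buhrman, R. Cleve and A. Wigderson, *Quantum vs. classical communication and computation*, STOC 1998.

[6] P. Frankl and V. Rödl, *Forbidden intersections*, Trans. Amer. Math. Soc. 300 (1987).

[7] S. Arunachalam and U. Girish, *Trade-offs between entanglement and communication*, arXiv:2306.01233.

[8] X. Wu, G. Yang and P. Yao, *A lifting theorem for hybrid classical-quantum communication complexity*, arXiv:2511.17227.

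[9] R. de Wolf, *Nondeterministic quantum query and communication complexities*, SIAM J. Comput. 32 (2003).

[10] A. Golovnev, O. Regev and O. Weinstein, *The minrank of random graphs*, IEEE Trans. Inf. Theory 64 (2018).

[11] A. Benczúr and D. Karger, *Approximating s-t minimum cuts in $\tilde O(n^2)$ time*, STOC 1996.

[12] B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, STOC 2011.

[13] U. Feige, *Randomized graph products, chromatic numbers, and the Lovász ϑ-function*, Combinatorica 17 (1997).

[14] D. Kleitman and K. Winston, *On the number of graphs without 4-cycles*, Discrete Math. 41 (1982).

[15] N. Alon and M. Krivelevich, *Testing k-colorability*, SIAM J. Discrete Math. 15 (2002).

[16] R. E. A. C. Paley, *On orthogonal matrices*, J. Math. and Phys. 12 (1933).

[17] L. Rónyai, L. Babai and M. K. Ganapathy, *On the number of zero-patterns of a sequence of polynomials*, J. Amer. Math. Soc. 14 (2001).
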